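# Sequential sampling designs for quantile curves in models with correlated errors: the exact minimax exponent and the optimal waiting rule

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the estimation of a quantile curve of Hölder smoothness $\beta\ge1$ from $m$ independent units. Each unit can be read at most $n\ge2$ times, forward in time and without measurement noise. The responses form a nondegenerate Markov process of diffusion type whose law is unknown. When the next sampling time may depend on the earlier readings and $n/\log m\to\gamma$, we prove that the minimax integrated mean squared error, over all designs and all estimators, is $m^{-\rho(\gamma)+o(1)}$ for an explicit function $\rho$. The parametric exponent is reached exactly at $n\sim\log m/(4\beta\kappa)$, where $\kappa\approx0.245$ is a universal constant. Designs fixed in advance need $m^{1/(4\beta)-o(1)}$ readings per unit for this, and $o(\log m)$ sequential readings do not improve on their exponent. The optimal design waits for a time proportional to the squared distance between the last reading and the curve. We identify the coefficient of this rule and show that, below the threshold, it cannot be changed.

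## 1 Introduction

In growth studies and in pharmacokinetics, several individuals are followed over a period of time, and each can be measured only a few times. The usual model is
$$Y_j(t)=g(t)+\varepsilon_j(t),\qquad j=1,\dots,m,\tag{1}$$
where the $\varepsilon_j$ are i.i.d. error processes; see Hart and Wehrly [12]. The design problem is to decide when the $n$ readings of each unit should be taken.

For parametric regression with errors that behave locally like a Wiener process, this problem goes back to Sacks and Ylvisaker [18]. Benelmadani, Benhenni and Louhichi [3] raised it for a nonparametric $g$, motivated by the timing of blood tests. They used one schedule for all units and a trapezoidal kernel estimator. The best sampling density is then proportional to $(\alpha w)^{1/3}$, where $\alpha$ is the local variance of the errors and $w$ is a weight, and this choice improves a lower order term of the integrated mean squared error (IMSE). Since $\alpha$ is unknown, they also considered learning the schedule from a first group of units. Related designs were obtained by Dette, Konstantinou and Schorning [6] for series estimators with Markov errors, and by Ji and Müller [14] for the prediction of trajectories.

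Minimax rates for a mean curve were found by Cai and Yuan [4], for common and for independent random sampling times. In both cases the parametric rate starts when $n$ is of order $m^{1/(2\beta)}$. Polynomial transitions of this kind for robust location curves appear in Kalogridis and Van Aelst [15], Shao and Yao [19], and Kalogridis, Nagy and Cavazzutti [16]. These papers allow measurement noise, whereas the model of [3] has none.

In all these works the schedule of a unit ignores its own readings. Yet a physician may look at one test before booking the next. In a Gaussian location model the information carried by a schedule does not depend on the values read. For a median or a centile curve the situation is different, because a reading close to the curve is more useful than a distant one.

In this paper, $g$ is a quantile curve, the responses are Markov and of diffusion type, and we optimize over all estimators and all schedules that run forward in time. For a standard normal variable $\xi$, put
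$$\Lambda(p)=\log\max_{s>0}\mathbb E|1+s\xi|^{-p},\qquad \kappa=\max_{s>0}\mathbb E\log\frac1{|1+s\xi|}.$$
Our main result is that, if $n\ge 2$ and $n/\log m\to\gamma$, the minimax IMSE is $m^{-\rho(\gamma)+o(1)}$, where
$$\rho(\gamma)=\inf_{0\le p<1}\frac{4\beta\,\big(1+\gamma\Lambda(p)\big)}{4\beta+p}.\tag{2}$$
This exponent increases from $4\beta/(4\beta+1)$ at $\gamma=0$ to $1$ at $\gamma^*=1/(4\beta\kappa)$. The optimal rule is to wait for a time $s^2x^2/\alpha$ after a reading at distance $x$ from the curve. Here $s$ is the maximizer in $\Lambda(p)$ at the optimal $p$, and $s^2\approx0.585$ at the threshold.

Several ingredients have precedents. Spending more effort on units near a threshold is known to pay with conditionally independent replicates; see Giles and Haji-Ali [8] and the preprint [21]. There the unit does not move, whereas here it has to be caught near the curve with a limited number of readings. Steps adapted to the distance from a target recall the walk on spheres of Muller [17]. Controlling a martingale so that it ends near a point was studied by Gurel-Gurevich, Peres and Zeitouni [11] and by Armstrong and Zeitouni [2]. Our sequential estimator multiplies empirical transition kernels, in the spirit of Aalen and Johansen [1]. Our benchmark for fixed designs uses the multilevel method (Heinrich [13]; Giles, Nagapetyan and Ritter [9]) and rearrangement (Chernozhukov, Fernández-Val and Galichon [5]). To our knowledge, the exponent (2), the threshold $\gamma^*$ and the optimality of the waiting rule are new.

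Section 2 describes the designs, the estimator and the assumptions. Section 3 states the results. Section 4 gives numerical values and the limits of the theory. The proofs are in Section 5, and two auxiliary lemmas are in the Appendix.

## 2 Model and estimator

Let $Y_1,\dots,Y_m$ be independent copies of a Markov process $Y$ on $[0,1]$, with continuous paths and transition densities $q(t,y;t',y')$. Write $F(t,v)=\mathbb P(Y(t)\le v)$. For a fixed $\tau\in(0,1)$, the function $g$ in (1) is defined by $F(t,g(t))=\tau$. The constants $\beta$, $L$ and $A$ used below are those of Section 2.3.

### 2.1 Sampling designs

**Definition 1.** A *sequential design* takes readings one at a time. At each step it either stops, or selects a unit with fewer than $n$ readings and a time later than the previous readings of that unit. The choice may depend on all the data collected so far and on an independent random seed. In a *fixed design* all the times are chosen in advance, and they may differ between units.

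Given the past, a new reading at time $t'$ of a unit last seen at $(t,y)$ has density $q(t,y;t',\cdot)$.

Put $M(p,s)=\mathbb E|1+s\xi|^{-p}$ and $\rho(\infty)=1$. The next lemma provides the coefficient of the waiting rule.

**Lemma 1.**

1. For $0<p<1$, the function $M(p,\cdot)$ increases strictly up to a point $s_p$ and then decreases strictly. The maximum defining $\kappa$ is positive and is attained at a single point $s_0$. The map $p\mapsto s_p$ is smooth on $[0,1)$.
2. The function $\Lambda$ is smooth and strictly convex on $[0,1)$, with $\Lambda(0)=0$, $\Lambda'(0)=\kappa$ and
$$\Lambda'(p)=-e^{-\Lambda(p)}\,\mathbb E\big[|1+s_p\xi|^{-p}\log|1+s_p\xi|\big].\tag{3}$$
3. The function $\rho$ is continuous. It increases strictly on $[0,\gamma^*]$ from $4\beta/(4\beta+1)$ to $1$, and equals $1$ afterwards. For $0<\gamma<\gamma^*$ the infimum in (2) is attained at a single $p=p(\gamma)\in(0,1)$, which tends to $0$ as $\gamma\uparrow\gamma^*$. Moreover,
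$$\rho(\gamma)=4\beta\gamma\Lambda'(p)=1-\gamma I,\qquad\text{where } I=p\Lambda'(p)-\Lambda(p).\tag{4}$$

### 2.2 The waiting rule and the linking estimator

Let $0<\gamma<\gamma^*$, $p=p(\gamma)$, $\rho=\rho(\gamma)$ and $\zeta=\rho/(4\beta)$. Fix an integer $J\ge3$, put $\eta=\zeta/(J+1)$, and define for $1\le l\le J$
$$\lambda=\lceil m^\eta\rceil,\qquad r_l=\lambda^{-l},\qquad \delta_l=r_l^2/\lambda,\qquad b=r_J,\qquad a=\lambda^3m^{-\rho/2}.$$
The grids $\mathcal T_l=\delta_l\mathbb Z\cap[0,1)$ are nested. For $l<J$, a *link of level $l$* is a pair $(t,t')\in\mathcal T_l\times\mathcal T_{l+1}$ with $t<t'<t+\delta_l$.

**Definition 2 (Design).** Form $J+1$ groups of $\lfloor m/(J+1)\rfloor$ units: a pilot group and groups $0,\dots,J-1$.

The pilot units are read once and are spread evenly over a regular grid of $\lceil m^{1/3}\rceil$ times. Their empirical $\tau$-quantiles, truncated to $[-L,L]$, define a step function $\tilde g$.

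In group $0$, a separate set of $\lceil a^{-2}\rceil$ units is read at each point of $\mathcal T_1$. This uses $o(m)$ units.

Each unit of group $l\ge1$ tosses a fair coin.

* On heads, it draws $t$ uniformly from $\mathcal T_l\cap[0,4r_l^2)$.
* On tails, it draws $\omega$ uniformly from $[1/(2A),2A]$, then $U$ uniformly among the numbers $2^{-i}\in[b^2,1]$, and then $T_1$ uniformly from $[0,U]$. It is read at $T_1,T_2,\dots$, where
$$T_{i+1}=T_i+\frac{s_p^2\,x_i^2}{\omega^2},\qquad x_i=Y(T_i)-\tilde g(T_i),\tag{5}$$
until the first time $T=T_i$ at which $|x_i|\le b$. The unit is dropped if this does not occur within $n-2$ readings and before time $1$. Otherwise it draws $t$ uniformly from $\delta_l\mathbb Z\cap[T+r_l^2,T+2r_l^2]$, and it is dropped if $t\ge1$.

A unit that has not been dropped draws $t'$ uniformly among the times for which $(t,t')$ is a link of level $l$. It is then read at $t$ and at $t'$.

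The variable $\omega^2$ is a random guess of the local variance, so the autocovariance need not be known or estimated. The coin and the variable $U$ serve only to cover times close to $0$.

Divide the real line into *bins* $(ia,(i+1)a]$, $i\in\mathbb Z$. A bin $B$ is *active* for a link $(t,t')$ of level $l$ if it meets $[\tilde g(t)-r_l,\tilde g(t)+r_l]$. For each link and each active bin, retain the first $k_l=\lceil r_l/a\rceil$ units of group $l$ that chose this link and have $Y(t)\in B$. If there are too few units for some link and bin, set $\hat g=0$.

**Definition 3 (Estimator).** For a link $(t,t')$, let $\hat P_{t,t'}(y,\cdot)$ be the empirical law of $Y(t')$ among the units retained for the bin of $y$, if this bin is active. Otherwise let it be the point mass at $y$.

For $x\in\mathcal T_J$, let $t_l$ be the last point of $\mathcal T_l$ in $[0,x]$. Let $\hat\mu_1$ be the empirical law of the readings of group $0$ at $t_1$, and put
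$$\hat\mu_{l+1}=\hat\mu_l\,\hat P_{t_l,t_{l+1}},\qquad 1\le l<J,$$
with $\hat\mu_{l+1}=\hat\mu_l$ when $t_{l+1}=t_l$. The *linking estimator* $\hat g(x)$ is the $\tau$-quantile of $\hat\mu_J$, truncated to $[-L,L]$.

An estimator given on a regular grid of mesh $\delta$ is always extended to $[0,1]$ by Lagrange interpolation at the $\lceil\beta\rceil$ nearest grid points. Under Assumption (A) below, Taylor's formula gives
$$|\hat g(x)-g(x)|\le C\max_t|\hat g(t)-g(t)|+C\delta^\beta,\tag{6}$$
where the maximum is over these points.

### 2.3 Assumptions

Fix $\beta\ge1$ and $L>0$, and put $D=[-L-2,L+2]$. Let $\mathcal H(\beta,L)$ be the set of functions whose derivatives of orders $0,\dots,k=\lceil\beta\rceil-1$ are bounded by $L$, the last one being $(\beta-k)$-Hölder with constant $L$. Such functions are $L$-Lipschitz. We write $\phi$ and $\Phi$ for the standard normal density and distribution function.

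* **(A)** $g\in\mathcal H(\beta,L)$.
* **(B)** Each $Y(t)$ has a density that is at most $A$ on $\mathbb R$ and at least $1/A$ on $D$.
* **(C)** The map $y\mapsto\mathbb P(Y(t+\delta)\le v\mid Y(t)=y)$ is nonincreasing, and for $y\in D$,
$$q(t,y;t+\delta,v)\le A\delta^{-1/2}\exp\{-(v-y)^2/(A\delta)\}.$$
* **(D)** There is a function $\sigma:[0,1]\times D\to[1/A,A]$, Hölder with exponent $1/A$ and constant $A$, such that for $y\in D$ and $z\in\mathbb R$,
$$\Big|\sqrt\delta\,q(t,y;t+\delta,y+\sqrt\delta z)-\frac1{\sigma(t,y)}\,\phi\Big(\frac z{\sigma(t,y)}\Big)\Big|\le A\delta^{1/A}.$$

The constant $A$ is fixed and is large enough in terms of $\tau,\beta,L$. Let $\mathcal P$ be the class of laws satisfying (A)–(D). The local variance $\alpha(t)=\sigma^2(t,g(t))$ plays the role of the jump function of [3]. Let $\mathcal P_1$ be the subclass in which $\alpha\equiv1$.

**Example 1.** Assumptions (B)–(D) hold, for a suitable $A$, when $g\in\mathcal H(\beta,L)$ and the error is one of the following, shifted to have $\tau$-quantile zero.

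1. A stationary Ornstein–Uhlenbeck process.
2. A Wiener process with an independent, nondegenerate normal intercept.
3. The image of either process under a smooth map $G(t,\cdot)$, where $G$ has bounded first and second derivatives and $\inf\partial_yG>0$. The marginal laws may then be skewed and may change shape with time.

More generally, the density bounds in (C) and (D) are the classical parametrix estimates for uniformly elliptic diffusions with bounded Hölder coefficients; see Friedman [7].

## 3 Asymptotic results

Let $\mathrm{IMSE}(\hat g)=\mathbb E\int_0^1(\hat g-g)^2$. We denote by $\mathcal R^{\rm seq}_{m,n}$ the infimum of $\sup_{\mathcal P}\mathrm{IMSE}$ over all estimators and all sequential designs, and by $\mathcal R^{\rm fix}_{m,n}$ the same infimum over fixed designs.

We begin with the lower bounds, which hold even when the local variance $\alpha$ is known.

**Proposition 1.** For every estimator, $\sup_{\mathcal P_1}\mathrm{IMSE}$ is at least

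1. $c/m$, for every sequential design;
2. $c\,(nm)^{-4\beta/(4\beta+1)}$, for every fixed design;
3. $c_{p,\nu}(\log m)^{-4}\big(m\,e^{n(\Lambda(p)+\nu)}\big)^{-4\beta/(4\beta+p)}$, for every sequential design, every $p\in(0,1)$ and every $\nu>0$, provided that $n\le m$ and $m$ is large.

The next two propositions give the upper bounds. The first is the benchmark.

**Proposition 2.** Uniformly in $m\ge1$ and $n\ge2$,
$$\mathcal R^{\rm fix}_{m,n}\asymp\frac1m+(nm)^{-4\beta/(4\beta+1)}.$$

**Proposition 3.** Suppose that $n/\log m\to\gamma\in(0,\gamma^*)$. With the design of Definition 2, the linking estimator satisfies, for large $m$,
$$\sup_{\mathcal P}\mathbb E\|\hat g-g\|_\infty^2\le m^{-\rho(\gamma)+(4\beta+6)\eta}.$$

Since $\eta$ can be made arbitrarily small, we obtain the main result.

**Theorem 1 (Minimax exponent).** If $m\to\infty$, $n\ge2$ and $n/\log m\to\gamma\in[0,\infty]$, then
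$$\mathcal R^{\rm seq}_{m,n}=m^{-\rho(\gamma)+o(1)}.$$
The same holds with $\mathcal P_1$ in place of $\mathcal P$.

**Corollary 1 (Sharp threshold).** Let $n\ge2$. Then $\mathcal R^{\rm seq}_{m,n}=m^{-1+o(1)}$ if and only if
$$\liminf_{m\to\infty}\frac n{\log m}\ge\frac1{4\beta\kappa},$$
whereas $\mathcal R^{\rm fix}_{m,n}=m^{-1+o(1)}$ if and only if $n\ge m^{1/(4\beta)-o(1)}$. If $n=o(\log m)$, both risks equal $m^{-4\beta/(4\beta+1)+o(1)}$.

We next show that the rule (5) cannot be avoided. Let $0<\gamma<\gamma^*$, $p=p(\gamma)$ and $0<\epsilon<1$, and consider a law in $\mathcal P_1$. Call the step between two successive reading times $T_i<T_{i+1}$ of a unit *regular* if
$$\Big|\frac{\sqrt{T_{i+1}-T_i}}{|Y(T_i)-g(T_i)|}-s_p\Big|\le\epsilon.$$
Let $V_\epsilon$ be the number of units that make at least $(1-\epsilon)n$ regular steps.

**Theorem 2 (Necessity of the waiting rule).** Suppose that $n/\log m\to\gamma\in(0,\gamma^*)$. If a sequence of sequential designs and estimators satisfies $\sup_{\mathcal P_1}\mathrm{IMSE}\le m^{-\rho(\gamma)+o(1)}$, then for every $\epsilon\in(0,1)$,
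$$\sup_{\mathcal P_1}\mathbb E\,V_\epsilon\ge m^{\rho(\gamma)-o(1)}.$$

Thus, in the worst case, the units that follow the rule at nearly every step must be as numerous as the effective sample size $m^{\rho(\gamma)}$, up to a factor $m^{o(1)}$.

Finally, the results apply to a mean regression problem. The response $\mathbf 1\{Y_j(t)\le0\}$ follows Model (1) with centered errors and regression function $F(\cdot,0)$. An example is the proportion of patients whose concentration is below a therapeutic level.

**Corollary 2.** Let $L\ge1$, and replace (A) by the condition $F(\cdot,0)\in\mathcal H(\beta,L)$. The minimax risks for estimating $F(\cdot,0)$ from readings of the $Y_j$ then have the orders given in Proposition 2 and Theorem 1.

## 4 Numerical values and scope

By the proof of Lemma 1, $\mu_0=1/s_0$ is the positive root of $\mu v_0(\mu)=1$, where $v_0(\mu)=e^{-\mu^2/2}\int_0^\mu e^{u^2/2}du$. Moreover, $\kappa=\log\mu_0-\mathbb E\log|\xi|-\int_0^{\mu_0}v_0$. This gives
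$$\mu_0\approx1.307,\qquad s_0^2\approx0.585,\qquad\kappa\approx0.245,\qquad\gamma^*\approx1.019/\beta.$$
For $\beta=2$, which corresponds to the second order smoothness used in [3], the designs compare as follows, up to factors $m^{o(1)}$ in the risk.

| Design | IMSE for $n\sim\gamma\log m$, $0<\gamma<\infty$ | Readings needed for the exponent $1$ |
|---|---|---|
| Best fixed design | $m^{-8/9}$ | $m^{1/8-o(1)}$ |
| Best sequential design | $m^{-\rho(\gamma)}$, with $\rho(\gamma)>8/9$ | about $0.51\log m$ |

These are statements about exponents, and we make no claim about small samples. The number $n$ is a limit for every unit, not an average over units. Measurement noise, non-Markov errors and designs that return to earlier times are not covered.

## 5 Proofs

The letters $c$ and $C$ denote positive constants that do not depend on $m$, $n$, the design or the law. An event is *overwhelming* if its complement has probability $O(m^{-k})$ for every $k$, uniformly over $\mathcal P$. All our bounds of this kind are uniform in their indices, so polynomially many such events may be intersected.

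### 5.1 Proof of Lemma 1

The function $h_p(\mu)=\int|x|^{-p}\phi(x-\mu)\,dx$ is smooth in $(p,\mu)\in(-\infty,1)\times\mathbb R$, and $h_0\equiv1$. Hence $v_p=-h_p'/p$ extends smoothly to $p=0$, with $v_0=\ell'$ for $\ell(\mu)=\mathbb E\log|\mu+\xi|$.

Since $t^{-p/2}h_p(x/\sqrt t)$ solves the heat equation, $h_p''+\mu h_p'+ph_p=0$. Therefore
$$v_p'=h_p-\mu v_p,\qquad v_p''=-(1+p)v_p-\mu v_p',\qquad v_p(0)=0.$$
For $p=0$ this gives the formula for $v_0$ in Section 4. For $p>0$, the function $|x|^{-p}$ is a mixture of indicators of symmetric intervals, so $h_p'<0$ on $(0,\infty)$. In both cases $v_p>0$ on $(0,\infty)$.

It follows that $v_p''<0$ at every positive zero of $v_p'$, so there is at most one such zero. Also $v_p'(0)>0$. If there were no zero, $v_p$ would be increasing, which contradicts $h_p>0$ when $p>0$ and $v_0(\infty)=0$ when $p=0$. So there is exactly one zero $\mu_p$, and it is smooth in $p\in[0,1)$ by the implicit function theorem. Now
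$$\frac d{d\mu}M(p,1/\mu)=\frac d{d\mu}\big(\mu^ph_p\big)=p\mu^{p-1}v_p',\qquad\frac d{d\mu}\big(\log\mu-\ell\big)=\frac{v_0'}\mu.$$
The function $\log\mu-\ell(\mu)=-\mathbb E\log|1+\xi/\mu|$ tends to $0$ at infinity, so its maximum is positive. This proves part 1, with $s_p=1/\mu_p$.

Differentiating $\Lambda(p)=\log M(p,s_p)$ gives (3) and $\Lambda'(0)=\kappa$. An attained maximum of strictly convex functions is strictly convex. This proves part 2.

The derivative of $(1+\gamma\Lambda(p))/(4\beta+p)$ has the sign of $\gamma\Psi(p)-1$, where $\Psi=(4\beta+p)\Lambda'-\Lambda$. The function $\Psi$ is continuous and strictly increasing, with $\Psi(0)=1/\gamma^*$. By Fatou's lemma $\Lambda(p)\to\infty$ as $p\uparrow1$, and so $\Psi\ge4\beta\Lambda'\to\infty$.

The minimizer in (2) is therefore $0$ for $\gamma\ge\gamma^*$, and $\Psi^{-1}(1/\gamma)$ for $0<\gamma<\gamma^*$. The equation $\gamma\Psi(p)=1$ gives (4), and continuity for $\gamma>0$ follows. An infimum of continuous nondecreasing functions is right continuous, which settles $\gamma=0$. Strict monotonicity follows from $\Lambda(p)>0$ for $p>0$. $\Box$

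### 5.2 Proof of Proposition 1

We use the van Trees inequality (Gill and Levit [10]) in the following form. Suppose that the likelihood is smooth in $\theta\in[-a,a]$ and that the score is centered. Under the prior density $a^{-1}\cos^2(\pi\theta/(2a))$, every estimator has mean squared error at least $(\bar{\mathcal I}+\pi^2/a^2)^{-1}$, where $\bar{\mathcal I}$ is the prior mean of the Fisher information. In this subsection and in Section 5.6, $a$ and $b$ are chosen anew.

Let $W$ be a Wiener process with $W(0)\sim\mathcal N(0,1)$, and put
$$Z(t)=W(t)+d(t),\qquad d(t)=-\Phi^{-1}(\tau)\sqrt{1+t}.$$
Then $\mathbb P(Z(t)\le0)=\tau$, and $d$ is Lipschitz with some constant $C_0>0$. Let $a_0>0$ be a small constant.

In the family $Y=Z+\theta$, $|\theta|\le a_0$, only the first reading of each unit has a nonzero score, and its information is at most $1$. This proves part 1.

**First step: a family of laws.** Let $K\ge1$ be an integer, $b=K^{-1/2}$ and $a=a_0b^{2\beta}$. Take a nonzero $\psi\in C_c^\infty(0,1)$, and take $\chi\in C_c^\infty(-1,1)$ equal to $1$ on $[-\frac12,\frac12]$. For $\theta\in[-a,a]^K$ put
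$$u_k(t,y)=\psi(Kt-k)\,\chi(y/b),\qquad H(t,y)=y-\sum_{k=0}^{K-1}\theta_ku_k(t,y).$$
Since $\beta\ge1$, we have $a\le a_0b^2$. For small $a_0$ this gives
$$|\partial_yH-1|\le b/2,\qquad|\partial_tH|+|\partial_y^2H|\le1,\qquad|\partial_yH(t,y)-\partial_yH(t',y)|\le|t-t'|^{1/2}.\tag{7}$$
Define $Y$ by $H(t,Y(t))=Z(t)$, and call its law $P_\theta$. As $H(t,\cdot)$ is increasing and is the identity outside $(-b,b)$, the events $|Y(t)|\le b$ and $|Z(t)|\le b$ coincide.

The function $g_\theta(t)=\sum_k\theta_k\psi(Kt-k)$ lies in $\mathcal H(\beta,L)$ and satisfies $|g_\theta|\le b/2$. Hence $H(t,g_\theta(t))=0$, and $g_\theta$ is the quantile curve. Assumption (B) and the monotonicity in (C) are immediate. Moreover,
$$\sqrt\delta\,q(t,y;t+\delta,y+\sqrt\delta z)=\phi(\xi)\,\partial_yH(t+\delta,y+\sqrt\delta z),$$
where
$$\xi=\delta^{-1/2}\big\{H(t+\delta,y+\sqrt\delta z)-H(t,y)-d(t+\delta)+d(t)\big\}.$$
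By (7), $\xi=\bar Hz+O(\sqrt\delta)$ for some $\bar H\in[\frac12,\frac32]$ with $|\bar H-\partial_yH(t,y)|\le\sqrt\delta|z|$. The Jacobian factor differs from $\partial_yH(t,y)$ by at most $\sqrt\delta(1+|z|)$. The Gaussian decay of $\phi$ and $\phi'$ now gives (C), and gives (D) with $\sigma=1/\partial_yH$ and error $C\sqrt\delta$. Finally $\partial_yH(t,g_\theta(t))=1$, so $P_\theta\in\mathcal P_1$.

**Second step: the information.** Given the seed, the likelihood is the product of the conditional densities of the readings. The score for $\theta_k$ of a reading $(t',y')$ that follows $(t,y)$, with $\delta=t'-t$, is
$$S_k=\xi\,\frac{u_k(t',y')-u_k(t,y)}{\sqrt\delta}-\frac{\partial_yu_k(t',y')}{\partial_yH(t',y')}.$$
Here $\xi$ is standard normal given the past. For the first reading of a unit the same formula holds with $\delta=1+t'$, $\xi=W(t')/\sqrt\delta$, and $0$ in place of $u_k(t,y)$.

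At most two of the $S_k$ are nonzero. For a reading other than the first, (7) gives $|y'-y|\le C\sqrt\delta(1+|\xi|)$, and so
$$|u_k(t',y')-u_k(t,y)|\le C\min(1,\delta/b^2)+C|y'-y|/b\le C\sqrt\delta\,(1+|\xi|)/b.$$
The resulting bound is obvious for a first reading. Thus $\sum_kS_k^2\le CK(1+\xi^4)$.

Say that a reading *counts* if it, or the preceding reading of the same unit, lies in $[-b,b]$. All the scores of the other readings vanish. Let $\Gamma$ be the sum of $1+\xi^4$ over the readings that count. The scores are martingale differences, so the Fisher informations of the coordinates satisfy $\sum_k\mathcal I_k(\theta)\le CK\,\mathbb E_\theta\Gamma$.

Project $\hat g$ on the orthogonal functions $\psi(K\cdot-k)$ to get estimators $\hat\theta_k$. Apply the van Trees inequality to each coordinate under the product prior, and then Jensen's inequality. We obtain
$$\sup_\theta\mathrm{IMSE}\ge\frac cK\sum_k\frac1{\bar{\mathcal I}_k+\pi^2/a^2}\ge\frac c{\sup_\theta\mathbb E_\theta\Gamma+b^{-4\beta}}.\tag{8}$$

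In a fixed design, $\xi$ is independent of the preceding value of $Z$, whose density is bounded. For a first reading that counts, $\xi$ is bounded. Hence $\mathbb E_\theta\Gamma\le Cnmb$, and the choice $K=\lceil(nm)^{2/(4\beta+1)}\rceil$ proves part 2.

In a sequential design, let $N_b$ be the number of readings in $[-b,b]$. Splitting according to whether $|\xi|\le\log m$, we get for $n\le m$ and large $m$
$$\mathbb E_\theta\Gamma\le C(\log m)^4\,\mathbb E_\theta N_b+1.\tag{9}$$

**Third step: how fast a unit can approach the curve.** Let $z\ne0$ be the value of $Z$ at a reading, and let $\delta$ be the next waiting time. The next value is $z'=z+\Delta+\sqrt\delta\,\xi$, where $|\Delta|\le C_0\delta$. Expectations in (10) and (11) are conditional on the past.

If $C_0\delta\le(1-e^{-\nu})|z|$, then $e^{-\nu}\le|z+\Delta|/|z|\le e^\nu$, and
$$\mathbb E|z'|^{-p}\le e^\nu\,M\Big(p,\frac{\sqrt\delta}{|z+\Delta|}\Big)\,|z|^{-p}.\tag{10}$$
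Otherwise $\delta\ge c|z|$. Since $h_p$ is largest at $0$,
$$\mathbb E|z'|^{-p}\le\delta^{-p/2}h_p(0)\le C|z|^{-p/2}\le|z|^{-p}+C.\tag{11}$$

For a given unit, let $Z_i$ be the value of $Z$ at its $i$th reading. Let $e_i$ be the expectation of $|Z_i|^{-p}$ on the event that this reading is taken. Then $e_1\le h_p(0)$ and $e_{i+1}\le e^{\Lambda(p)+\nu}e_i+C$, so $e_i\le Ce^{i(\Lambda(p)+\nu)}$. By Markov's inequality,
$$\mathbb E_\theta N_b\le C\,m\,b^pe^{n(\Lambda(p)+\nu)}.$$
Insert this in (9) and (8), with $K=\lceil(me^{n(\Lambda(p)+\nu)})^{2/(4\beta+p)}\rceil$. This proves part 3. $\Box$

### 5.3 Proof of Proposition 2

The lower bound is in Proposition 1. For the upper bound let $N=m\lfloor n/2\rfloor$. We may assume that $N$ is large, since otherwise $\hat g=0$ suffices. Let $K$ be the power of two with $K\le N^{2/(4\beta+1)}<2K$.

A point $t=i/K$, $0\le i<K$, has level $j$ if $j\ge0$ is the smallest integer with $2^jt\in\mathbb Z$. For $t\ne0$ its parent is $t^-=t-2^{-j}$. Put
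$$\Delta_t(v)=\mathbf 1\{Y(t)\le v\}-\mathbf 1\{Y(t^-)\le v\},\qquad\Delta_0(v)=\mathbf 1\{Y(0)\le v\}.$$
For each $t$ of level $j$ we observe $\Delta_t$ on
$$m_j=\min\big(m,\ \lfloor NK^{-1/4}2^{-3j/4}/7\rfloor\big)\ge1$$
distinct units. The total number of these tasks is at most $\sum_j2^jm_j\le N$. List them with equal tasks adjacent and deal them cyclically to the units. Equal tasks then go to distinct units, and no unit is read more than $n$ times.

Let $\hat F(t,v)$ be the sum of the empirical means of $\Delta_u(v)$, where $u$ runs over $t$ and its ancestors. This estimator is unbiased for $F(t,v)$. For $|v|\le L$ and $u$ of level $j$, Assumption (B) and Lemma 2 in the Appendix give $\mathbb P(\Delta_u(v)\ne0)\le C2^{-j/2}$. The centered empirical mean therefore has $L^4$ norm at most
$$C\big(2^{-j/4}m_j^{-1/2}+2^{-j/8}m_j^{-3/4}\big).$$
If $m_j=m$, this is at most $C2^{-j/8}m^{-1/2}$. Otherwise $m_j2^{-j/2}\ge cNK^{-3/2}\ge c$, and it is at most $CN^{-1/2}K^{1/8}2^{j/8}$. Ancestors have distinct levels, so Minkowski's inequality gives
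$$\|\hat F(t,v)-F(t,v)\|_{L^4}\le v_*:=C\big(m^{-1/2}+N^{-1/2}K^{1/4}\big).$$

Define $\hat g(t)=-L+\int_{-L}^L\mathbf 1\{\hat F(t,v)<\tau\}\,dv$. By (B),
$$|\hat g(t)-g(t)|\le\int_{-L}^L\mathbf 1\big\{|\hat F(t,v)-F(t,v)|\ge|v-g(t)|/A\big\}\,dv.$$
The inequalities of Minkowski and Markov yield
$$\|\hat g(t)-g(t)\|_{L^2}\le\int_{\mathbb R}\min\big(1,(Av_*/u)^2\big)\,du=4Av_*.$$
By (6), the IMSE is at most $C(1/m+\sqrt K/N+K^{-2\beta})$, which has the stated order. $\Box$

### 5.4 Proof of Proposition 3

We have $b\sim m^{-\zeta+\eta}$, $4\eta\le\zeta<1/4$ and $\rho/2\ge2\zeta$. Hence, for large $m$,
$$b\ge m^{-1/4},\qquad a\le b/\lambda\le\sqrt{\delta_J},\qquad k_l\ge\lambda.\tag{12}$$
By (A), (B) and Hoeffding's inequality, the event
$$\|\tilde g-g\|_\infty\le m^{-1/3}\log m\tag{13}$$
is overwhelming. We condition on a pilot sample satisfying (13). The other units are then independent.

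**First step: every active bin receives enough units.** Fix a link $(t,t')$ of level $l$ and an active bin $B$; note that $B\subset D$. We claim that a unit of group $l$ chooses this link and has $Y(t)\in B$ with probability at least
$$a\,r_l\,\lambda^{-4}m^{\rho-1}.\tag{14}$$
If $t<4r_l^2$, heads gives probability at least $ca\lambda^{-3}$ by (B), which is enough.

Let now $t\ge4r_l^2$. Condition on tails and on the value of $U$ with $U/2<t\le U$. This event has probability at least $c/\log m$. Put
$$E=[t-2r_l^2,t-r_l^2]\subset[U/4,U],\qquad r=\frac{\sqrt U}{\log m},\qquad\sigma_0=\sigma(t,g(t)),\qquad k=n-3.$$
Choose $0<\nu<\Lambda'(p)$ with $4\gamma\nu<\eta$. Let $Q$ and $G_k$ be given by Lemma 3 in the Appendix.

Define $\xi_i$ by $x_{i+1}=x_i(1+s_p\xi_i)$ as long as the rule (5) runs. After it stops, complete the sequence $\xi_1,\dots,\xi_k$ with independent standard normal variables. For a small constant $\nu'>0$, consider the values satisfying
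$$|\omega-\sigma_0|\le\nu',\qquad|x_1|\le r,\qquad(\xi_1,\dots,\xi_k)\in G_k.\tag{15}$$
For such values the recursion $x_{i+1}=x_i(1+s_p\xi_i)$ gives $|x_i|\le r$ for all $i$. By (4), it also gives
$$|x_{k+1}|\le e^{-k(\Lambda'(p)-\nu)}=m^{-\zeta+\gamma\nu+o(1)}\le b.$$
So the sequence enters $[-b,b]$ within $n-2$ terms. Let $S$ be the sum of the waiting times (5) up to this entry. It is a function of $(\omega,x_1,\xi_1,\dots,\xi_k)$ alone, and $S\le Ckr^2\le CU/\log m$. We add to (15) the condition $T_1\in E-S$. This is an interval of length $r_l^2$ inside $[0,U]$. Together, the conditions imply that the rule stops at a time $T\in E$.

We bound from below the joint density of $(\omega,T_1,x_1,\xi_1,\dots,\xi_k)$ on this set. The first three variables contribute at least $c/U$, by (B). At a step taken before $T$ we have $b<|x_i|\le r$. With $\delta=T_{i+1}-T_i$,
$$Y(T_{i+1})-Y(T_i)=\sqrt\delta\,\big(\operatorname{sign}(x_i)\,\omega\xi_i+d_i\big),\qquad d_i=\frac{\tilde g(T_{i+1})-\tilde g(T_i)}{\sqrt\delta}.$$
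Since $cb\le\sqrt\delta\le Cr$, relations (12) and (13) give $d_i=o(1)$. Also $|T_i-t|=o(1)$ and $|Y(T_i)-g(t)|=o(1)$, so $\sigma(T_i,Y(T_i))=\sigma_0+o(1)$. All these estimates are uniform.

By (D), the conditional density of $\xi_i$ is therefore $(\omega/\sigma_0)\phi(\omega\xi_i/\sigma_0)+o(1)$. For small $\nu'$ and large $m$ it is at least $e^{-\nu}\phi(\xi_i)$ on $[-Q,Q]$. Integrating first over $T_1$, and then using Lemma 3 and (4), we get
$$\mathbb P(T\in E)\ge c\,\frac{r_l^2}U\,r\,e^{-k(I+4\nu)}\ge r_l^2\,m^{\rho-1-4\gamma\nu+o(1)}.$$

Given $T\in E$, the link $(t,t')$ is chosen with probability at least $c\lambda^{-3}$. Every point of $B$ is within $3r_l$ of $Y(T)$, and $r_l^2\le t-T\le2r_l^2$. By (D), $Y(t)\in B$ with conditional probability at least $ca/r_l$. Multiplying these bounds proves (14).

The expected number of units available for the link and the bin is thus at least $c\,ar_l\lambda^{-4}m^\rho=c\lambda^2r_l/a\ge2k_l$. By (12) and Chernoff's inequality, the event that all active bins receive enough units is overwhelming.

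**Second step: no bin has a large mass.** Fix $x\in\mathcal T_J$, and let $w_l$ be the maximum of $\hat\mu_l(B)$ over the bins $B\subset D$. We show that $w_l\le Ca$ for all $l\le J$, with overwhelming probability. For $l=1$ this follows from (B) and Chernoff's inequality. Levels with $t_{l+1}=t_l$ need no argument, here or in the next step.

Let $\mathcal G_l$ be generated by all random draws and all readings, except the readings at the right ends of links in group $l$. The measure $\hat\mu_l$ and the choice of the retained units are $\mathcal G_l$-measurable. Write $(Y_{B,i},Y'_{B,i})$, $i\le k_l$, for the pairs retained for the link $(t_l,t_{l+1})$ and the active bin $B$. Given $\mathcal G_l$, the $Y'_{B,i}$ are independent with densities $q(t_l,Y_{B,i};t_{l+1},\cdot)$.

Let $N(B')$ be the number of the $Y'_{B,i}$ that fall in a bin $B'\subset D$. With $\delta=t_{l+1}-t_l\ge a^2$, Assumption (C) gives
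$$\mathbb E[N(B')\mid\mathcal G_l]\le k_l\sum_B\frac{Aa}{\sqrt\delta}\exp\Big\{-\frac{\operatorname{dist}(B,B')^2}{A\delta}\Big\}\le Ck_l.$$
By Chernoff's inequality, $N(B')\le Ck_l$ for all such $B'$ with overwhelming probability. Then
$$\hat\mu_{l+1}(B')\le\hat\mu_l(B')+w_lN(B')/k_l\le Cw_l.$$
As $J$ is fixed, the claim follows.

**Third step: the error of the linked distribution.** Fix $v$ with $|v-g(x)|\le a\log^2m$, and put
$$u_l(y)=\mathbb P(Y(x)\le v\mid Y(t_l)=y),\qquad\hat F(x,v)=\hat\mu_J\big((-\infty,v]\big).$$
Since $t_J=x$,
$$\hat F(x,v)-F(x,v)=\big(\hat\mu_1u_1-F(x,v)\big)+\sum_{l=1}^{J-1}\big(\hat\mu_{l+1}u_{l+1}-\hat\mu_lu_l\big).$$
The first term is at most $a\log m$ in absolute value with overwhelming probability, by Hoeffding's inequality. The $l$th term of the sum equals $\Sigma_1+\Sigma_2+\Sigma_3$, where $B$ runs over the active bins and
$$\Sigma_1=\sum_B\frac{\hat\mu_l(B)}{k_l}\sum_{i\le k_l}\big(u_{l+1}(Y'_{B,i})-u_l(Y_{B,i})\big),$$
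$$\Sigma_2=\sum_B\int_B\Big(\frac1{k_l}\sum_{i\le k_l}u_l(Y_{B,i})-u_l(y)\Big)\hat\mu_l(dy),\qquad\Sigma_3=\int_{\text{inactive bins}}(u_{l+1}-u_l)\,d\hat\mu_l.$$

Given $\mathcal G_l$, the differences in $\Sigma_1$ are independent, bounded by $1$, and centered by the Chapman–Kolmogorov equation. There are at most $Ck_l$ active bins, so the squared weights add up to at most $Cw_l^2$. By the second step and Hoeffding's inequality, $|\Sigma_1|\le a\log m$ with overwhelming probability.

By (C), $u_l$ is monotone with values in $[0,1]$. Its oscillations over the bins add up to at most $1$, and so $|\Sigma_2|\le w_l\le Ca$.

For $l<J$, relations (12) and (13) give
$$|v-\tilde g(t_l)|\le a\log^2m+L\delta_l+m^{-1/3}\log m\le r_l/2.$$
Hence $|y-v|\ge r_l/2$ on the inactive bins. As $x-t_{l+1}\le x-t_l<r_l^2/\lambda$, Lemma 2 gives $|\Sigma_3|\le Ce^{-\lambda/(4A)}\le a$.

Altogether, with overwhelming probability,
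$$|\hat F(x,v)-F(x,v)|\le Ca\log m.\tag{16}$$

Apply (16) to all $x\in\mathcal T_J$, with $v=g(x)\pm a\log^2m$. By (B), $F(x,v)$ differs from $\tau$ by at least $a\log^2m/A$ at these points. Thus $|\hat g(x)-g(x)|\le a\log^2m$ on $\mathcal T_J$ with overwhelming probability. The estimator is bounded, so (6) yields
$$\mathbb E\|\hat g-g\|_\infty^2\le C\big(a^2\log^4m+b^{4\beta}+m^{-1}\big)\le m^{-\rho+(4\beta+6)\eta}$$
for large $m$. $\Box$

### 5.5 Proof of Theorem 1 and Corollary 1

For $\gamma<\gamma^*$, the lower bound follows from part 3 of Proposition 1 by letting $\nu\to0$ and optimizing over $p$. For $\gamma\ge\gamma^*$ it follows from part 1. Both bounds hold on $\mathcal P_1$.

For $\gamma=0$, the upper bound follows from Proposition 2. For $0<\gamma<\gamma^*$ it follows from Proposition 3, since $J$ is arbitrary. For $\gamma\ge\gamma^*$, use only $\lfloor\gamma'\log m\rfloor$ readings per unit, with $\gamma'<\gamma^*$, and let $\gamma'\uparrow\gamma^*$. By Lemma 1, $\rho(\gamma')\to1$. This proves the theorem.

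The corollary follows from Proposition 2, Lemma 1 and the theorem, applied along subsequences on which $n/\log m$ converges in $[0,\infty]$. $\Box$

### 5.6 Proof of Theorem 2

We use the laws $P_\theta$ of Section 5.2, with $b\to0$ to be chosen. By Lemma 1,
$$M'=\max\Big\{1,\ \sup_{|s-s_p|\ge\epsilon/2}M(p,s)\Big\}<e^{\Lambda(p)}.$$
Put $\vartheta=M'e^{-\Lambda(p)}<1$.

By (7), $Z(t)=(Y(t)-g_\theta(t))(1+O(b))$. So for small $\nu$ and large $m$, the factor $M(p,\cdot)$ in (10) is at most $M'$ at every step that is not regular. We also take $\nu$ so small that $\vartheta^\epsilon e^\nu<1$.

Let $R_i$ be the number of regular steps made by a given unit up to its $i$th reading. Let $e_i'$ be the expectation of $\vartheta^{R_i}|Z_i|^{-p}$ on the event that this reading is taken. For fixed $\theta$, the regularity of a step is determined before its outcome is seen. Hence (10) and (11) give $e'_{i+1}\le e^\nu M'e_i'+C$, and so $e'_i\le C(e^\nu M')^i$.

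A unit that is not counted in $V_\epsilon$ has $\vartheta^{R_i}\ge\vartheta^{(1-\epsilon)n}$ for all $i$. By Markov's inequality,
$$\mathbb E_\theta N_b\le n\,\mathbb E_\theta V_\epsilon+C\,m\,b^pe^{n\Lambda(p)}(\vartheta^\epsilon e^\nu)^n.$$
Choose $\eta'\in(0,\zeta)$ such that $(\vartheta^\epsilon e^\nu)^n\le m^{-2\eta'}$ for large $m$, and take $K=\lceil m^{2(\zeta-\eta')}\rceil$. By (4), $1-p\zeta+\gamma\Lambda(p)=\rho$. Hence the last term above and $b^{-4\beta}$ are both at most $m^{\rho-\eta'+o(1)}$.

By (8), (9) and the hypothesis on the IMSE,
$$m^{\rho-o(1)}\le Cn(\log m)^4\sup_\theta\mathbb E_\theta V_\epsilon+m^{\rho-\eta'+o(1)}.$$
Since $n=O(\log m)$, the theorem follows. $\Box$

### 5.7 Proof of Corollary 2

The bound on $\hat F$ in Section 5.3 does not involve $g$. The proof of (16) uses only (13) and the facts that $g$ is $L$-Lipschitz and bounded by $L$. We may therefore replace both $g$ and $\tilde g$ by $0$. Interpolating the values $\hat F(x,0)$, taken to be $0$ if some bin has too few units, gives the upper bounds.

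For the lower bounds, the laws of Section 5.2 satisfy
$$F(t,0)=\Phi\big(\Phi^{-1}(\tau)-g_\theta(t)/\sqrt{1+t}\big),$$
with $g_\theta\equiv\theta$ in the shift family. For small $a_0$ this function belongs to $\mathcal H(\beta,L)$. Its values lie in a fixed compact subinterval of $(0,1)$, on which $\Phi^{-1}$ is Lipschitz. After truncation to that interval, an estimator of $F(\cdot,0)$ therefore gives an estimator of $g_\theta$ whose IMSE is larger by at most a constant factor. The bounds of Section 5.2 apply to it, and we conclude as in Section 5.5. $\Box$

## Appendix

**Lemma 2 (Crossing a level).** Under (C), for $|v|\le L+1$ and $y\in\mathbb R$,
$$\big|\mathbb P(Y(t+\delta)\le v\mid Y(t)=y)-\mathbf 1\{y\le v\}\big|\le C\exp\Big\{-\frac{\min(1,|y-v|)^2}{A\delta}\Big\}.$$

**Proof of Lemma 2.** For $y\in D$, integrate the Gaussian bound in (C). For $y\notin D$, monotonicity bounds the left side by its value at the nearest endpoint of $D$, which is at distance at least $1$ from $v$. $\Box$

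**Lemma 3 (Contraction of a random product).** Let $0<p<1$, $0<\nu<\Lambda'(p)$ and $I=p\Lambda'(p)-\Lambda(p)$. For $Q>0$, let $G_k$ be the set of $(\xi_1,\dots,\xi_k)\in[-Q,Q]^k$ such that
$$\prod_{i\le j}|1+s_p\xi_i|\le1\ \text{ for all }j\le k,\qquad\prod_{i\le k}|1+s_p\xi_i|\le e^{-k(\Lambda'(p)-\nu)}.$$
There is a $Q$ such that, for large $k$, the standard Gaussian measure of $G_k$ is at least $e^{-k(I+3\nu)}$.

**Proof of Lemma 3.** We combine Cramér's change of measure with a cyclic shift, as in Spitzer [20]. Put $X_i=-\log|1+s_p\xi_i|$. Under $\mathbb P^*$, let the $\xi_i$ be independent with density $e^{-\Lambda(p)}|1+s_px|^{-p}\phi(x)$. By (3), $\mathbb E^*X_1=\Lambda'(p)$.

Choose $Q$ so that $\mathbb P^*(|\xi_1|\le Q)\ge e^{-\nu}$ and the conditional mean of $X_1$ on this event is within $\nu/2$ of $\Lambda'(p)$. By the law of large numbers, the event
$$E_k=\Big\{\max_{i\le k}|\xi_i|\le Q,\ \ \Big|\sum_{i\le k}X_i-k\Lambda'(p)\Big|\le k\nu\Big\}$$
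has $\mathbb P^*(E_k)\ge e^{-k\nu}/2$ for large $k$. On $E_k$,
$$\frac{d\mathbb P}{d\mathbb P^*}=\exp\Big(k\Lambda(p)-p\sum_{i\le k}X_i\Big)\ge e^{-k(I+\nu)},$$
so $\mathbb P(E_k)\ge e^{-k(I+2\nu)}/2$.

On $E_k$ the sum of the $X_i$ is positive. The cyclic shift that starts just after a minimal partial sum then has only nonnegative partial sums, and so it lies in $G_k$. The Gaussian measure is invariant under the $k$ cyclic shifts. Hence $\mathbb P(G_k)\ge\mathbb P(E_k)/k$, which proves the lemma. $\Box$
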